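# Learning Deep ReLU Networks by Least Squares, One Layer at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagatap and Hegde train a ReLU network by freezing its activation patterns and refitting its weights by least squares. For two hidden layers they refit the layers in turn, and give no analysis. We ask how much the layers obstruct one another in such a sweep. For a teacher of any fixed depth, with centered Gaussian weights and all widths of order $k$, we show that the cost is only polylogarithmic in $k$. From an inverse-polynomial neighborhood of the teacher, the algorithm recovers every layer to accuracy $\epsilon$ in $\mathrm{polylog}(k)\log(1/\epsilon)$ sweeps. It uses one batch of $k^2\,\mathrm{polylog}(k)$ Gaussian samples, which is optimal up to logarithms. We also show that the Fisher information of the teacher has no small eigenvalues apart from the zeros caused by rescaling neurons. Its condition number is $\Theta(k^2)$, and preconditioning by its layerwise blocks reduces this to $\mathrm{polylog}(k)$.

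## 1 Introduction

**Motivation.** When its activation patterns, or *gates*, are frozen, a ReLU network is linear in each weight matrix. Jagatap and Hegde (2018) build an alternating minimization (AM) algorithm on this fact. With one hidden layer, a single regression updates all the weights. Their Algorithm 2 handles two hidden layers by solving for one layer after the other. They test it at widths $3$ and $2$ and leave its theory open.

This version faces a new difficulty, even when all its gates are correct. A change in one layer can be partly imitated by a change in another. If the imitation is nearly perfect, successive regressions make almost no progress. A wide network has about $k^2$ directions in each layer, and one nearly redundant direction is enough to slow the method. So we ask: *do the layers obstruct one another more as the network gets wider?*

**Our contributions.** Up to logarithms, they do not. For a random teacher of any fixed depth, we prove the following.

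1. The smallest nonzero eigenvalue of the Fisher information is $\Theta(1)$. Its kernel consists exactly of the rescalings of neurons.
2. Every first-order change of the output splits among the layers into parts that are at most a polylogarithmic factor larger than the whole.
3. Layerwise AM converges locally at rate $1-1/\mathrm{polylog}(k)$. The sample size is within logarithms of the number of weights, and no resampling is needed.

For comparison, the first result shows that gradient descent, linearized at the teacher, needs order $k^2\log(1/\epsilon)$ iterations with its best constant step size. A sweep does cost more than a gradient step.

**Techniques.** The gates of a random layer turn out to be quantitatively linearly independent, even when their coefficients are functions built from earlier layers. We prove this with a dual system of test functions whose low Gaussian moments vanish. Applying it from the output downward gives the first result.

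The second result must also handle the large eigenvalues. We show that, for each layer, the large responses are essentially affine functions of that layer's input. Different layers have well-separated inputs, except that all of them can produce a nearly constant function. That overlap is harmless, because the teacher's output is itself nearly constant and is shared *exactly* by all layers.

Several ideas are borrowed. High-order Hermite components are used to bound tangent kernels from below by Oymak and Soltanolkotabi (2020) and Nguyen et al. (2021); we use them to separate neurons instead of samples. Moment matching along random directions appears in Diakonikolas et al. (2017). The passage from a stable splitting to a convergence rate is classical (Xu, 1992).

**Comparison with prior work.** The recovery guarantees of Zhong et al. (2017) and Jagatap and Hegde (2018) concern one hidden layer. For deep networks, Zeng et al. (2019) prove that block coordinate descent on a lifted objective reaches a critical point. Bona-Pellissier et al. (2022) give rank conditions for local identifiability. Grohs and Trödler (2026) prove local convergence for tanh networks when the sampled Jacobian has full rank. These results do not give nearly width-free rates.

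Grigsby et al. (2023) observe experimentally that random ReLU networks lose their hidden symmetries as the width and input dimension grow. Our first result proves a quantitative local form of this for our ensemble.

Earlier work on the Fisher spectrum treats the bulk for one hidden layer (Pennington and Worah, 2018), or the moments and top eigenvalue for deep networks (Karakida et al., 2019). Layerwise preconditioning (Martens and Grosse, 2015) has been justified for linear networks (Bernacchia et al., 2018) and at infinite width on a fixed sample (Karakida and Osawa, 2020). We know of no earlier width-independent bound on the smallest nonzero Fisher eigenvalue of a deep ReLU network. Nor do we know a local recovery guarantee for such networks at a nearly optimal sample size.

**Paper organization.** Section 2 gives the model, Section 3 the algorithm and main theorems, and Section 4 the limitations. The supporting lemmas are proved in Appendix A.

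## 2 Mathematical model

**Notation.** Fix a depth $L\ge2$, an aspect ratio $\alpha\ge1$ and a failure probability $\eta\in(0,1)$. The constants $c,C>0$ depend only on these, and $k$ is sufficiently large. We write $a\lesssim b$ for $a\le Cb\log^Ck$.

The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|_{\rm op}$. The plain symbol $\mathbb E$ averages over the input $x$ with the teacher fixed. For a function $u$, put
$$\|u\|^2=\mathbb Eu^2,\qquad \|u\|_n^2=\frac1n\sum_{i=1}^n u(x_i)^2.$$
For a function $Z$ of $x$, we write $Z\prec a$ if $(\mathbb E|Z|^q)^{1/q}\le Cq^Ca$ for all $q\ge1$. Such bounds multiply, by Hölder's inequality. They imply $|Z|\lesssim a$ outside a set of probability $k^{-100}$.

**Multi-layer ReLU network.** Let $k\le d_0,\dots,d_L\le\alpha k$ and $\sigma(t)=\max(t,0)$. Weights $W_l\in\mathbb R^{d_{l-1}\times d_l}$ define
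$$h_0=x,\qquad z_l=W_l^\top h_{l-1},\qquad h_l=\sigma(z_l),\qquad f_W(x)=\mathbf 1^\top h_L.$$
The gates are $p_l=\mathbb 1\{z_l>0\}$, and $\mathbb P_l=\operatorname{diag}(p_l)$. We observe independent inputs $x_i\sim\mathcal N(0,I)$ with labels $y_i=f^*(x_i)$, where $f^*=f_{W^*}$.

For a standard normal $N$, let $\mu=\mathbb E_N\sigma(N)$. Put $s_0=1$ and $\Pi_0=I$. For $l\ge1$, put $s_l^2=\operatorname{Var}\sigma(N)$ and $\Pi_l=I-\mathbf 1\mathbf 1^\top/d_l$. The teacher is
$$W_l^*=\frac{\Pi_{l-1}G_l}{s_{l-1}\sqrt{d_{l-1}}},$$
where the $G_l$ are independent standard Gaussian matrices. Thus, beyond the first layer, the incoming weights of each neuron sum to zero. This cancels the positive mean of the preceding ReLUs.

From now on $h_l,z_l,p_l$ refer to the teacher. We also use
$$v_l=\frac{\Pi_lh_l}{s_l\sqrt{d_l}},\qquad \bar h_l=\frac{\mathbf 1^\top h_l}{d_l},\qquad \tilde h_l=h_l-\mathbb Eh_l,\qquad \hat h_l=(1,\tilde h_l).$$
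If $g_r$ is column $r$ of $G_l$, then $z_{l,r}=g_r\cdot v_{l-1}$.

**Rescaling.** Take a neuron in a layer $l<L$. Multiplying its incoming weights by $\lambda>0$ and dividing its outgoing weights by $\lambda$ preserves $f_W$. Let $\operatorname{dist}(W,W^*)$ be the infimum of $|W'-W^*|$ over all such rescalings $W'$ of $W$. The infinitesimal rescalings form the space
$$\mathcal S=\{(W_l^*\Lambda_l-\Lambda_{l-1}W_l^*)_{l\le L}:\ \Lambda_l\text{ diagonal},\ \Lambda_0=0,\ \Lambda_L=0\}.$$
Let $\mathcal V$ be the space of $\Delta=(\Delta_l)_{l\le L}$ such that, for $l\ge2$, each row of $\Delta_l$ is orthogonal to the same row of $W_l^*$. Choosing $\Lambda_{L-1},\dots,\Lambda_1$ in turn shows that every $\Delta$ lies in $\mathcal S+\mathcal V$.

**Linearization.** Define the backpropagated vectors by $\beta_L=\mathbf 1$, $\delta_l=\mathbb P_l\beta_l$ and $\beta_{l-1}=W_l^*\delta_l$. Put
$$A_lB=h_{l-1}^\top B\delta_l,\qquad A\Delta=\sum_lA_l\Delta_l.$$
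Then $A\Delta$ is the first-order change of the output in the direction $\Delta$, and $A\mathcal S=0$. Let $\mathcal T_l$ be the range of $A_l$, and let $\mathcal T=\sum_l\mathcal T_l$. Every $\mathcal T_l$ contains $f^*=A_lW_l^*$.

The Fisher matrix $H$ is defined by $\langle\Delta,H\Delta\rangle=\|A\Delta\|^2$. Its block-diagonal part, with one block for each layer, is $H_0$.

For a perturbation $B$ of layer $l$, let $\hat B$ be $B$ with the extra first row $(\mathbb Eh_{l-1})^\top B$. Then $B^\top h_{l-1}=\hat B^\top\hat h_{l-1}$.

**Probability convention.** We reveal $G_1,\dots,G_L$ and then the samples. When averaging over one $G_l$, we condition only on properties of earlier layers. A claim holds *typically* if it adds at most $\eta'$ to the total failure probability, where $\eta'$ is a small constant. The number of such claims depends only on $L$, so we can choose $\eta'$ to make the total at most $\eta$.

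## 3 Algorithm and Analysis

For $L=2$, the following is Algorithm 2 of Jagatap and Hegde.

> **Algorithm 1: one sweep of layerwise alternating minimization**
>
> 1. Compute the gates $\mathbb P_l'(x_i)$ of the current network on all samples, and freeze them.
> 2. For $l=1,\dots,L$, keep the other layers at their latest values and set
> $$W_l\leftarrow\arg\min_{W_l}\sum_i\Big(y_i-\mathbf 1^\top\mathbb P'_L(x_i)W_L^\top\cdots\mathbb P'_1(x_i)W_1^\top x_i\Big)^2.$$

### 3.1 Algorithmic guarantees

We first describe how the layers are positioned relative to one another.

**Theorem 1.** *With probability at least $1-\eta$ over the teacher, the following hold for some $K\lesssim1$.*

*(a) The kernel of $H$ is $\mathcal S$. Its smallest nonzero eigenvalue lies in $[c,C]$, and its largest lies in $[ck^2,Ck^2]$.*

*(b) Every $u\in\mathcal T$ can be written as $u=\sum_lu_l$ with $u_l\in\mathcal T_l$ and $\sum_l\|u_l\|^2\le K\|u\|^2$.*

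*(c) $H_0$ is invertible, and the nonzero eigenvalues of $H_0^{-1}H$ lie in $[1/K,L]$.*

*Proof.* (a) Let $\Delta\perp\mathcal S$, and choose $\Delta'\in\mathcal V$ with $\Delta'-\Delta\in\mathcal S$. By Lemma 4(a),
$$\|A\Delta\|=\|A\Delta'\|\ge c|\Delta'|\ge c|\Delta|.$$
This identifies the kernel and bounds the nonzero eigenvalues from below.

The rank of $H$ is therefore at least $ck^2$. Also $\operatorname{tr}H=\sum_l\mathbb E|h_{l-1}|^2|\delta_l|^2\le Ck^2$. Together these give both upper bounds.

Finally take $B=\mathbf 1\mathbf 1^\top$ in layer $L$, so that $|B|\le Ck$ and
$$A_LB=(\mathbf 1^\top h_{L-1})(\mathbf 1^\top p_L).$$
By Cauchy–Schwarz, $(\mathbf 1^\top p_L)|h_L|^2\ge(\mathbf 1^\top h_L)^2$. By Lemma 1, both factors of $A_LB$ are thus at least $ck$ with probability at least $1/2$. Hence the top eigenvalue is at least $ck^2$.

(b) Write $u=A\Delta$ with $\Delta\in\mathcal V$. Lemma 4(a) gives $|\hat\Delta_l|\le C\|u\|$. Project each term onto the affine functions of its layer's input:
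$$A_l\Delta_l=m_l+a_l\cdot\tilde h_{l-1}+e_l,\qquad m_l=\mathbb E[A_l\Delta_l].$$
By Lemma 6, $\|e_l\|\lesssim\|u\|$. Summing over $l$ gives
$$\sum_la_l\cdot\tilde h_{l-1}=u-\mathbb Eu-\sum_le_l,$$
so Lemma 4(c) gives $|a_l|\lesssim\|u\|$. It follows that $\|A_l\Delta_l-m_l\|\lesssim\|u\|$.

It remains to remove the means. Since $|\delta_l|\le C\sqrt k$, we have $|m_l|\le C\sqrt k\,\|u\|$. Since $f^*=d_L\bar h_L$, Lemma 1 gives $\|f^*/\mathbb Ef^*-1\|\le Ck^{-1/2}$. Therefore, for $l<L$, the function
$$u_l=A_l\Delta_l-m_lf^*/\mathbb Ef^*$$
lies in $\mathcal T_l$ and has norm $\lesssim\|u\|$. The remainder $u_L=u-\sum_{l<L}u_l$ obeys the same bound. It lies in $\mathcal T_L$, because it is $A_L\Delta_L$ plus a multiple of $f^*$.

(c) Invertibility follows from Lemma 4(b). The nonzero eigenvalues of $H_0^{-1}H$ are those of $AH_0^{-1}A^*=\sum_lQ_l$, where $Q_l$ is the $L^2$ projection onto $\mathcal T_l$. They are at most $L$. For $u\in\mathcal T$, part (b) gives
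$$\|u\|^2=\sum_l\langle u_l,Q_lu\rangle\le\sqrt K\,\|u\|\,\Big\langle u,\sum_lQ_lu\Big\rangle^{1/2},$$
which is the lower bound. ∎

Let $\mathcal E(W)=\|f_W-f^*\|_n$ be the training error, and let $W^t$ be the weights after $t$ sweeps.

**Theorem 2.** *There is a constant $C_1$ such that, if $n\ge k^2\log^{C_1}k$, the following holds with probability at least $1-\eta$ over the teacher and the samples. Let $W^0$ be any initialization with*
$$\operatorname{dist}(W^0,W^*)\le k^{-2},\qquad \mathcal E(W^0)\le k^{-2}.$$
*Then every regression in Algorithm 1 has a unique solution, and for all $t\ge0$,*
$$\mathcal E(W^{t+1})\le\big(1-\log^{-C}k\big)\,\mathcal E(W^t),\qquad \operatorname{dist}(W^t,W^*)\le C\,\mathcal E(W^t).$$

*Proof.* Let $\mathcal B$ be the ball of radius $\rho=k^{-7/4}$ about $W^*$, and let $\varepsilon$ be as in Lemma 7. By taking $C_1$ and $k$ large, we can make $\varepsilon K$ smaller than any given constant.

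Along a segment of weights, $f_W(x_i)$ is continuous and piecewise polynomial, with constant gates on each piece. Integrating Lemma 7(b) along the segment gives
$$\|f_{W+\Delta}-f_W-A\Delta\|_n\le\varepsilon\sum_l|\hat\Delta_l|\qquad\text{whenever } W,\ W+\Delta\in\mathcal B.\tag{1}$$

We analyze one sweep from any $W$ such that
$$\operatorname{dist}(W,W^*)\le k^{-15/8},\qquad\mathcal E(W)\le k^{-2}.\tag{2}$$

*Fixing the scale.* Rescaling preserves the gates and reparametrizes each regression invertibly, so it commutes with the algorithm. Start from a representative within $2k^{-15/8}$ of $W^*$. For $l=L,\dots,2$, divide row $q$ of $W_l$ by
$$\lambda_q=\langle W_{l,q\cdot},W^*_{l,q\cdot}\rangle/|W^*_{l,q\cdot}|^2,$$
and multiply column $q$ of $W_{l-1}$ by $\lambda_q$. By Lemma 1, $|\lambda-\mathbf 1|\le C|W_l-W_l^*|$. So each stage increases the distance by at most a constant factor.

We may thus assume that $W\in\mathcal B$ and $\Delta=W-W^*\in\mathcal V$. Let $R_0=f_W-f^*$ on the samples. By (1) and Lemmas 4(a) and 7(a),
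$$\|R_0-A\Delta\|_n\le C\varepsilon\|R_0\|_n,\qquad|\Delta|\le C\|R_0\|_n.\tag{3}$$
The second bound is the claimed estimate on the distance.

*The regressions.* Let $A_l^\circ$ be the design operator of regression $l$. While the weights remain in $\mathcal B$, Lemmas 4(b) and 7 give
$$\|A_l^\circ B-A_lB\|_n\le C\varepsilon\|A_lB\|_n,\qquad |\hat B|\le C\|A_l^\circ B\|_n.$$
So $A_l^\circ$ is injective. Moreover, the empirical projections $Q_l^\circ$ and $Q_l$ onto the ranges of $A_l^\circ$ and $A_l$ differ by at most $C\varepsilon$ in operator norm.

The update $B_l$ of layer $l$ changes the frozen-gate residual to
$$R_l=R_{l-1}+A_l^\circ B_l=(I-Q_l^\circ)R_{l-1}.$$
Hence $|\hat B_l|\le C\|R_0\|_n$. By induction on $l$, the whole sweep stays within $Ck^{-2}$ of $W^*$, and in particular in $\mathcal B$.

*The contraction.* Put $r_0=A\Delta$ and $r_l=(I-Q_l)r_{l-1}$. By (3), $\|R_L-r_L\|_n\le C\varepsilon\|R_0\|_n$. Let
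$$D=\|r_0\|_n^2-\|r_L\|_n^2=\sum_l\|r_{l-1}-r_l\|_n^2.$$
Split $r_0=\sum_lu_l$ by Theorem 1(b). Since $r_l$ is empirically orthogonal to $u_l$, Lemma 7(a) gives
$$\|r_0\|_n^2=\sum_l\langle u_l,r_0-r_l\rangle_n\le\sqrt{LD}\,\sum_l\|u_l\|_n\le4L\sqrt{KD}\,\|r_0\|_n.$$
Thus $\|r_L\|_n^2\le\big(1-1/(16L^2K)\big)\|r_0\|_n^2$.

*Refreshing the gates.* Let $W^+$ be the output of the sweep. Both $f_{W^+}-f_W$ and $R_L-R_0$ are within $C\varepsilon\|R_0\|_n$ of $\sum_lA_lB_l$, by (1) and Lemma 7(b) respectively. Therefore
$$\mathcal E(W^+)\le(1-c/K+C\varepsilon)\,\mathcal E(W)\le\big(1-c/(2K)\big)\,\mathcal E(W).$$
The point $W^+$ again satisfies (2), so the argument repeats. ∎

### 3.2 Initialization

Within unit distance of the teacher, $|f_W(x)-f^*(x)|\le C\sqrt k\,|x|\,|W-W^*|$. So Theorem 2 covers every initialization within distance $ck^{-3}$, including those that depend on the samples.

Most perturbations may be larger. Let $\Delta$ be uniform on the sphere of radius $ck^{-2}$. Since $\operatorname{tr}H_0\le Ck^2$, the mean of $\sum_l\|A_l\Delta_l\|^2$ is at most $C|\Delta|^2$. By (1), Lemmas 4(b) and 7(a), and Markov's inequality, $W^*+\Delta$ is a valid initialization with probability at least $1-\eta$ when $c$ is small.

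### 3.3 Sample complexity

The sample size is optimal up to logarithms. Suppose $n<d_0d_1$. Almost surely, small changes of $W_1^*$ preserve all gates on the samples. The labels then impose fewer linear equations on $W_1$ than it has entries. So a continuum of networks near the teacher fits the data exactly. They are not rescalings of the teacher, because their other layers are unchanged.

## 4 Discussion

Near a random teacher, solving for one layer at a time costs only a polylogarithmic number of sweeps for each digit of accuracy. The guarantee is local, and we give no procedure for reaching the required neighborhood. Our constants are large and grow with the depth. The proof also uses the centering of the weights, without which each deep neuron has an input-independent offset. It remains open whether the logarithms can be removed and how far the basin extends.

## Appendix A: Key Lemmas

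**Lemma 1 (regularity).** *Typically $\|W_l^*\|_{\rm op}\le C$, and all rows and columns of $W_l^*$ have norm at least $c$. Moreover, for every fixed vector $a$,*
$$|v_l|-1\prec k^{-1/2},\qquad a\cdot v_l\prec k^{-1/2}|a|,\qquad a\cdot\hat h_l\prec|a|,$$
*and $\bar h_l-\mu\prec k^{-1/2}$ for $l\ge1$.*

*Proof.* The bounds on $W_l^*$ are standard Gaussian estimates. They make $h_l$ a $C$-Lipschitz function of $x$, so $v_l$ and $\bar h_l$ are $Ck^{-1/2}$-Lipschitz. By Gaussian concentration, it suffices to bound the means.

Given $x$ and the earlier layers, $h_l$ is $|v_{l-1}|$ times a vector of independent copies of $\sigma(N)$. Induction on $l$, averaging over the teacher too, gives
$$\mathbb E_{G,x}(|v_l|-1)^4\le Ck^{-2},\qquad \mathbb E_{G,x}(\bar h_l-\mu)^4\le Ck^{-2}.\tag{4}$$
Markov's inequality then controls these two means.

Finally, $\mathbb Ev_0=0$. If the lemma holds at layer $l-1$, then $m(g)=\mathbb E\sigma(g\cdot v_{l-1})$ is $Ck^{-1/2}$-Lipschitz. By the Gaussian Poincaré inequality,
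$$\mathbb E_{G_l}|\Pi_l\mathbb Eh_l|^2\le d_l\operatorname{Var}m(g)\le C.$$
So typically $|\mathbb Ev_l|\le Ck^{-1/2}$. ∎

Call a function $\psi:\mathbb R\to\mathbb R$ of polynomial growth *null* if $\mathbb E_N[\psi(N)N^i]=0$ for $0\le i<30$. We use only finitely many fixed null functions.

**Lemma 2 (null functions are uncorrelated with earlier layers).** *Let $\psi$ be null, let $v=v_l$, and let $g$ be a fresh standard Gaussian vector. For a scalar function $w$ and a tensor-valued function $Z\prec a$, neither depending on $g$,*
$$\mathbb E_g\big|\mathbb E[w\,\psi(g\cdot v)Z]\big|^2\le Ck^{-15}a^2\|w\|^2.$$

*Proof.* Let $x'$ be an independent input, and let $\Sigma$ be the Gram matrix of $v(x)$ and $v(x')$. By Lemma 1, $|\Sigma-I|$ has $L^q$ norm at most $C_qk^{-1/2}$ for each fixed $q$. Put
$$\mathcal K(\Sigma)=\mathbb E_g[\psi(g\cdot v(x))\,\psi(g\cdot v(x'))].$$

This function is smooth on $|\Sigma-I|\le1/2$, since we can differentiate the Gaussian density. A derivative of order $t<30$ at $I$ integrates $\psi(N_1)\psi(N_2)$ against a polynomial of degree at most $2t$. Each monomial has degree below $30$ in one of its variables, so the derivative vanishes.

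Taylor's theorem and polynomial growth now give
$$|\mathcal K(\Sigma)|\le C|\Sigma-I|^{30}(1+|\Sigma|)^C$$
for all $\Sigma$. Thus $\|\mathcal K\|_{L^4}\le Ck^{-15}$. The quantity to be bounded equals
$$\mathbb E_{x,x'}\big[w(x)w(x')\langle Z(x),Z(x')\rangle\,\mathcal K(\Sigma)\big].$$
Apply Hölder's inequality with exponents $2,4,4$. ∎

For layer $l$, let $F$ be the vector that lists the constant $1$, the entries of $h_0,\dots,h_{l-1}$, and the frozen-gate derivatives of $h_{l-1}$ with respect to all weights. It depends only on earlier layers. Since $|F|^2\le1+Ck|x|^2$, we have $F\prec k$.

**Lemma 3 (independence of gates).** *Typically, for all coefficient vectors $b_0,\dots,b_{d_l}$, the functions $Y_r=b_r\cdot F$ satisfy*
$$\Big\|Y_0+\sum_{r\ge1}p_{l,r}Y_r\Big\|^2\ge c\sum_{r\ge1}\|Y_r\|^2-k^{-3}\sum_{r\ge0}|b_r|^2.$$

The bound is uniform, so the coefficients may depend on $G_l$.

*Proof.* The monomials of degree below $30$ are linearly independent on $(0,1)$. So there is a bounded function $\psi_+$, supported on $(0,1)$, with
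$$\mathbb E_N[\psi_+(N)N^i]=\mathbb E_NN^i\qquad(0\le i<30).$$
Put $\psi(t)=\psi_+(t)-\psi_+(-t)$. Then both $\psi$ and $\psi(t)\mathbb 1\{t>0\}-1$ are null.

Drop the index $l$, and consider the $O(k^2)$ matrices
$$\mathbb E[(\psi(z_r)p_r-1)FF^\top],\qquad \mathbb E[\psi(z_r)\,\xi\,FF^\top],$$
where $\xi$ is $1$, $p_{r'}$ or $\psi(z_{r'})$ with $r'\ne r$. By Lemma 2 applied to $g_r$, each has expected squared norm at most $Ck^{-11}$. So typically their squared norms sum to at most $k^{-8}$.

Let $U=Y_0+\sum_{r\ge1}p_rY_r$ and $\Psi=\sum_{r\ge1}\psi(z_r)Y_r$. Put $S=\sum_{r\ge1}\|Y_r\|^2$ and $e=Ck^{-4}\sum_{r\ge0}|b_r|^2$. Expanding the products gives
$$\langle\Psi,U\rangle\ge S-e,\qquad\|\Psi\|^2\le\|\psi\|_\infty^2S+e.$$
Now use $\|U\|^2\ge2t\langle\Psi,U\rangle-t^2\|\Psi\|^2$ with $t=\|\psi\|_\infty^{-2}$. ∎

**Lemma 4 (lower bounds).** *On the events of Lemmas 1 and 3:*

*(a) $\sum_l|\hat\Delta_l|^2\le C\|A\Delta\|^2$ for all $\Delta\in\mathcal V$.*

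*(b) $|\hat B|\le C\|A_lB\|$ for all $l$ and $B$.*

*(c) $\sum_{l<L}|a_l|^2\le C\big\|\sum_{l<L}a_l\cdot\tilde h_l\big\|^2$ for all vectors $a_0,\dots,a_{L-1}$.*

*Proof.* We have $\|a\cdot h_0\|=|a|$. Applying Lemma 3 to $a\cdot h_l=\sum_rp_{l,r}a_rz_{l,r}$ shows, by induction on $l$, that
$$\|z_{l,r}\|\ge c,\qquad\|a\cdot h_l\|\ge c|a|.$$
In particular, for a perturbation $B$ of layer $l$,
$$|\hat B|^2\le C\,\mathbb E|B^\top h_{l-1}|^2.\tag{5}$$

(a) Let $\dot z_l$ be the frozen-gate derivative of $z_l$ in the direction $\Delta$. Each of its entries has the form $b\cdot F$ with $|b|\le C|\Delta|$. Since $A\Delta=\sum_rp_{L,r}\dot z_{L,r}$, Lemma 3 gives
$$\|A\Delta\|^2\ge c\,\mathbb E|\dot z_L|^2-Ck^{-2}|\Delta|^2.\tag{6}$$

For $1\le l<L$,
$$\dot z_{l+1,j}=\sum_rp_{l,r}\big(\Delta_{l+1,rj}\,z_{l,r}+W^*_{l+1,rj}\,\dot z_{l,r}\big).$$
Apply Lemma 3 for each $j$ and add. The squared coefficient norms sum to at most $Ck|\Delta|^2$. The cross terms cancel, because corresponding rows of $\Delta_{l+1}$ and $W^*_{l+1}$ are orthogonal. Hence
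$$\mathbb E|\dot z_{l+1}|^2\ge c\big(|\Delta_{l+1}|^2+\mathbb E|\dot z_l|^2\big)-Ck^{-2}|\Delta|^2.\tag{7}$$

Also $\mathbb E|\dot z_1|^2=|\Delta_1|^2$. Chaining these bounds and absorbing the errors yields
$$|\Delta|^2+\sum_l\mathbb E|\dot z_l|^2\le C\|A\Delta\|^2.$$
Now $\Delta_l^\top h_{l-1}=\dot z_l-W_l^{*\top}\mathbb P_{l-1}\dot z_{l-1}$, where the last term is absent for $l=1$. So (5) proves (a).

(b) Let $\Delta$ equal $B$ in layer $l$ and zero elsewhere. Then (6) holds, and so does (7) at the indices $l,\dots,L-1$. Since $\dot z_l=B^\top h_{l-1}$, the claim follows from (5).

(c) Put $U_l=\sum_{j\le l}a_j\cdot\tilde h_j$ and $\gamma^2=\sum_j|a_j|^2$. For $l\ge1$, apply Lemma 3 to $U_l$, placing the constant and all earlier layers in $Y_0$. The squared coefficient norms sum to at most $Ck\gamma^2$. So
$$|a_l|\le C\|U_l\|+C\gamma/k,\qquad\|U_{l-1}\|\le\|U_l\|+C|a_l|.$$
Also $|a_0|=\|U_0\|$. Descending from $l=L-1$ gives $\gamma\le C\|U_{L-1}\|+C\gamma/k$, which proves (c). ∎

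The next lemma is a standard argument of Rudelson (1999). We include it because one of our spaces is infinite-dimensional.

**Lemma 5.** *Let $T_r$ be finitely many independent random operators between two separable Hilbert spaces. Suppose that both spaces have dimension at most $k^C$, or that the ranks of the $T_r$ always sum to at most $k^C$. Put $b^2=\mathbb E_T\max_r\|T_r\|_{\rm op}^2$ and*
$$V_1=\Big\|\sum_r\mathbb E_TT_r^*T_r\Big\|_{\rm op},\qquad V_2=\Big\|\sum_r\mathbb E_TT_rT_r^*\Big\|_{\rm op}.$$
*Then*
$$\mathbb E_T\Big\|\sum_rT_r^*T_r\Big\|_{\rm op}\lesssim V_1+b^2,\qquad \mathbb E_T\Big\|\sum_r(T_r-\mathbb E_TT_r)\Big\|_{\rm op}\lesssim\sqrt{V_1+V_2}+b.$$

*Proof.* For fixed $m_1\times m_2$ matrices $S_r$ and independent random signs $\epsilon_r$, Theorem 4.1.1 of Tropp (2015) states that
$$\mathbb E_\epsilon\Big\|\sum\epsilon_rS_r\Big\|_{\rm op}\le\sqrt{2\log(m_1+m_2)}\,\max\Big(\Big\|\sum S_r^*S_r\Big\|_{\rm op},\Big\|\sum S_rS_r^*\Big\|_{\rm op}\Big)^{1/2}.$$
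After symmetrization we condition on the $T_r$. They then act between subspaces of dimension at most $k^C$, so this bound applies.

Take $S_r=T_r^*T_r$, and let $X$ be the first expectation in the lemma. We obtain $X\le V_1+Cb\sqrt{X\log k}$, which gives the first claim. The same holds for the adjoints. Taking $S_r=T_r$ then gives the second claim. ∎

**Lemma 6 (large responses are affine).** *Typically, for all $l$ and $B$, the $L^2$ distance from $A_lB$ to the affine functions of $h_{l-1}$ is $\lesssim|\hat B|$.*

*Proof.* Fix $l$ and write $\hat h=\hat h_{l-1}$. Let $\mathcal H=\{w\in L^2:\mathbb E[w\hat h]=0\}$. For a tensor-valued function $Z$, define an operator on $\mathcal H$ and a seminorm by
$$T_Zw=\mathbb E[w\,\hat h\otimes Z],\qquad[Z]=\|T_Z\|_{\rm op}.$$
Constant functions have seminorm zero. Since $A_lB=\hat h^\top\hat B\delta_l$, by duality it suffices to prove $[\delta_l]\lesssim1$.

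*Step 1: two rules.* Suppose that $\mathbb E\xi\xi^\top\preceq\lambda^2I$, that $\xi\prec k\lambda$, and that $Z\prec a$. Then
$$|\mathbb E[w\,\xi\otimes Z]|\lesssim\lambda a\|w\|.\tag{8}$$
Indeed, $|\mathbb E[\zeta\xi]|\le\lambda\|\zeta\|$ for every scalar function $\zeta$. Apply this to each coordinate of $wZ$ on the set where $|Z|\lesssim a$. The complement has probability at most $k^{-100}$ and is handled by Hölder's inequality.

Taking $\xi=\hat h$ gives the first rule:
$$Z\prec a\quad\Longrightarrow\quad[Z]\lesssim a.\tag{9}$$
The second rule holds for $v=v_j$ at any layer $j$:
$$Z\prec\sqrt k\quad\Longrightarrow\quad[v\otimes Z]\lesssim1+[Z].\tag{10}$$

To prove it, note that Lemma 1 and the Gaussian Poincaré inequality give, for any matrix $S$,
$$\operatorname{Var}(\hat h^\top Sv)\le C\,\mathbb E\big(|Sv|^2+k^{-1}|S^\top\hat h|^2\big)\le C|S|^2/k.$$
So (8) applies to $\xi=\hat h\otimes v-\mathbb E[\hat h\otimes v]$ with $\lambda=Ck^{-1/2}$, and this part contributes $\lesssim\|w\|$. The remaining part is $\mathbb E[\hat h\otimes v]\otimes\mathbb E[wZ]$. Its first factor has norm at most $C(\mathbb E|v|^2)^{1/2}\le C$. Its second has norm at most $[Z]\|w\|$, because $\hat h$ has a constant coordinate. This proves (10).

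*Step 2: the induction.* For $j\ge l$, let $J_j$ be the frozen-gate Jacobian of $h_j$ with respect to $z_l$. Then $\|J_j\|_{\rm op}\le C$ and $\delta_l=J_L^\top\mathbf 1$. We show by induction on $j$ that typically
$$[J_j]+[J_j^\top\mathbf 1]+[J_j^\top h_j]\lesssim1.\tag{11}$$

Condition on the layers before $j$, which fixes $\hat h$ and $\mathcal H$. Put $v=v_{j-1}$, and let $g_r$ be the columns of $G_j$. Let $\chi$ be either $\mathbb 1\{\cdot>0\}$ or $\sigma$.

- If $j>l$, put $M=\Pi_{j-1}J_{j-1}/s_{j-1}$ and $Z_r=\chi(g_r\cdot v)M^\top g_r/\sqrt{d_{j-1}}$.
- If $j=l$, let $M$ be the scalar $\sqrt{d_l}$, and let $Z_r$ be $\chi(g_r\cdot v)$ times the $r$th coordinate vector.

In both cases $M\prec\sqrt k$ and $[M]\lesssim1$. The operators $T_r=T_{Z_r}$ are independent.

When $\chi$ is the step function, the $Z_r$ are the rows of $J_j$. So $[J_j]^2=\|\sum T_r^*T_r\|_{\rm op}$ and $\sum Z_r=J_j^\top\mathbf 1$. When $\chi=\sigma$, we have $\sum Z_r=J_j^\top h_j$. By Lemma 5 and Markov's inequality, it suffices to show that $b$, $V_2$, $V_1$ and $[\sum_r\mathbb E_gZ_r]$ are all $\lesssim1$.

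*Step 3: bounding $b$ and $V_2$.* For fixed $g_r$ we have $Z_r\prec(1+|g_r|/\sqrt k)^2$. So (9) gives $b\lesssim1$. Averaging first over $g_r$, we get for every matrix $S$
$$\sum_r\mathbb E_g\|T_r^*S\|^2\le\sum_r\mathbb E_{g,x}(\hat h^\top SZ_r)^2\le C\,\mathbb E\big[(1+|v|^2)|S^\top\hat h|^2\big]\le C|S|^2.$$
Thus $V_2\le C$.

*Step 4: bounding $V_1$.* Fix $w\in\mathcal H$ with $\|w\|=1$. For $j>l$, the sum $\sum_r\mathbb E_g|T_rw|^2$ is at most a constant times
$$\mathbb E_g\big|\mathbb E[w\,\chi(g\cdot v)\,\hat h\otimes M^\top g]\big|^2.\tag{12}$$
Write $\chi=\phi+\psi$, where $\phi$ is the Gaussian $L^2$ projection onto polynomials of degree below $30$. Then $\psi$ is null.

The contribution of $\psi$ is at most $\mathbb E_g[|\Xi(g)|^2|g|^2]$, where $\Xi(g)=\mathbb E[w\,\psi(g\cdot v)\,\hat h\otimes M]$. Lemma 2 gives $\mathbb E_g|\Xi|^2\le Ck^{-13}$. Also $|\Xi(g)|$ is bounded by a polynomial in $k$ and $|g|$. Splitting at $|g|=k$ shows that this contribution is at most $Ck^{-11}$.

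For $\phi$, expand $\phi(g\cdot v)M^\top g$ in the Hermite tensors of $g$. By Wick's formula there are boundedly many terms. Their coefficients are constant multiples of
$$|v|^{2i}\,v^{\otimes m}\otimes M\qquad\text{or}\qquad|v|^{2i}\,v^{\otimes m}\otimes M^\top v,$$
with $i,m\le30$. Contracting a tensor $S$ with a Hermite tensor of order $t$ gives second moment at most $t!\,|S|^2$. So it suffices to bound the seminorms of these coefficients.

Those of the second kind are $\prec1$, and (9) applies. For the first kind, $(|v|^{2i}-1)M\prec1$ gives $[\,|v|^{2i}M]\lesssim1$. Then apply (10) $m$ times. This bounds (12).

For $j=l$, the vector $M^\top g$ in (12) is replaced by the scalar $M$. The same argument applies, and only coefficients of the first kind occur. So $V_1\lesssim1$ in both cases.

*Step 5: the mean.* For $j=l$, the sum $\sum_r\mathbb E_gZ_r$ is $\mathbf 1/2$ or $\mu|v|\mathbf 1$. Each is a constant plus a term $\prec1$.

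For $j>l$, the vector $\mathbb E_g[\chi(g\cdot v)g]$ is $\mu v/|v|$ or $v/2$, read as zero when $v=0$. Since $\big|v/|v|-v\big|\le\big||v|-1\big|$, the sum is, up to a term $\prec1$, a bounded constant multiple of
$$J_{j-1}^\top\Pi_{j-1}h_{j-1}=J_{j-1}^\top h_{j-1}-\mu J_{j-1}^\top\mathbf 1-(\bar h_{j-1}-\mu)J_{j-1}^\top\mathbf 1.$$
The induction hypothesis covers the first two terms, and the third is $\prec1$. This proves (11). ∎

For weights $W$ and $W'$, let $h_l^\circ$ and $\delta_l^\circ$ be the forward and backward vectors computed with the weights $W$ and the gates of $W'$. The design operator for layer $l$ is then $A_l^\circ B=h_{l-1}^{\circ\top}B\delta_l^\circ$.

**Lemma 7 (finite samples and wrong gates).** *Let $n\ge k^2\log^{C_1}k$ with $C_1$ large, and put $\theta=k(k+\log n)/n$. Typically the following hold.*

*(a) $\frac12\|u\|\le\|u\|_n\le2\|u\|$ for all $u\in\mathcal T$.*

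*(b) For all $W,W'$ within $\rho=k^{-7/4}$ of $W^*$, and all $l$ and $B$,*
$$\|A_l^\circ B-A_lB\|_n\le\varepsilon|\hat B|,\qquad\text{where }\varepsilon^2\lesssim k^{-1/6}+\theta.$$
*The implicit constants do not depend on $C_1$.*

*Proof.* (a) Let $\varphi(x)$ list an orthonormal basis of $\mathcal T$. For $\Delta\in\mathcal V$, Lemma 4(a) gives
$$|(A\Delta)(x)|\le C\sqrt k\,|x|\,|\Delta|\le C\sqrt k\,|x|\,\|A\Delta\|.$$
So $|\varphi(x)|^2\le Ck|x|^2$. Apply Lemma 5 to $T_i=\varphi(x_i)\varphi(x_i)^\top/n$. We have $b\le C\theta$. Splitting at $|x|^2=2d_0$ gives $V_1=V_2\le Ck^2/n$. So the empirical Gram matrix is typically within $\lesssim\sqrt\theta+\theta$ of the identity, which proves (a).

(b) Put $\tau=k^{-5/3}$ and
$$\Omega(x)=\sum_{l,q}\beta_{l,q}^2\,\mathbb 1\{|z_{l,q}|\le\tau|x|\}.$$
This function does not depend on $W$ or $W'$. On the event of Lemma 1, $\Omega\le Ck$.

*A pointwise bound.* The preactivations of $W'$ satisfy $|z_l'-z_l|\le C\rho|x|\le\tau|x|$. A gate can differ from the teacher's only where $|z_{l,q}|\le|z'_{l,q}-z_{l,q}|$. Hence
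$$|(\mathbb P_l'-\mathbb P_l)z_l|\le C\rho|x|,\qquad|(\mathbb P_l'-\mathbb P_l)\beta_l|\le\sqrt\Omega.$$
Forward and backward induction give $|h_l^\circ-h_l|\le C\rho|x|$ and $|\delta_l^\circ-\delta_l|\le C(\rho\sqrt k+\sqrt\Omega)$. Therefore
$$|A_l^\circ B-A_lB|\le C\rho\sqrt k\,|x|\,|B|+C\sqrt\Omega\,|\hat B^\top\hat h_{l-1}|.\tag{13}$$

*The mean of $\Omega$.* We average over both the teacher and $x$. For $l<L$, condition on $x$ and the first $l$ layers. If $v_l=0$, then $\beta_l=0$. Otherwise put $\nu=v_l/|v_l|$.

The vector $\delta_{l+1}$ depends on $G_{l+1}$ only through $\zeta=G_{l+1}^\top\nu$. Write
$$G_{l+1}=\nu\zeta^\top+(I-\nu\nu^\top)G_{l+1}.$$
The second summand is independent of $(\zeta,\delta_{l+1})$. So the conditional mean of $\beta_{l,q}^2$ is at most
$$\frac Ck\Big(\nu_q^2\,\mathbb E_G\big[|\zeta|^2|\delta_{l+1}|^2\big]+\mathbb E_G|\delta_{l+1}|^2\Big)\le C(1+k\nu_q^2).$$
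These bounds sum over $q$ to at most $Ck$. For $l=L$, simply $\beta_{L,q}=1$.

By (4), outside an event of probability $O(k^{-2})$ we have
$$|v_{l-1}|\ge\tfrac12,\qquad|v_l|\ge\tfrac12,\qquad\bar h_l\le1,\qquad|x|\le2\sqrt{d_0}.$$
The exceptional event contributes $O(1/k)$. On the main event, $|z_{l,q}|\le\tau|x|$ implies $k\nu_q^2\le C$. Also, given $x$ and the layers before $l$, the variable $z_{l,q}$ is Gaussian with standard deviation $|v_{l-1}|$. So the main event and $|z_{l,q}|\le\tau|x|$ occur together with probability at most $C\tau\sqrt k$.

Summing over neurons gives $\mathbb E_{G,x}\Omega\le Ck^{3/2}\tau+C/k$. Thus typically $\mathbb E\Omega\le Ck^{-1/6}$.

*The sample average.* Apply the first bound of Lemma 5 to $T_i=\sqrt{\Omega(x_i)/n}\;\hat h_{l-1}(x_i)^\top$. Here $b^2\le C\theta$. Since $a\cdot\hat h_{l-1}\prec|a|$ and $\Omega\le Ck$, we have $V_1\lesssim\mathbb E\Omega+1/k$. So typically, for all $B$,
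$$\frac1n\sum_i\Omega(x_i)\,|\hat B^\top\hat h_{l-1}(x_i)|^2\lesssim(k^{-1/6}+\theta)|\hat B|^2.$$
Typically also $\frac1n\sum_i|x_i|^2\le Ck$. The first term of (13) then has empirical norm at most $Ck^{-3/4}|B|$. This proves (b). ∎

## References

- A. Bernacchia, M. Lengyel, G. Hennequin. Exact natural gradient in deep linear networks and its application to the nonlinear case. NeurIPS, 2018.
- J. Bona-Pellissier, F. Malgouyres, F. Bachoc. Local identifiability of deep ReLU neural networks: the theory. NeurIPS, 2022.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
- J. E. Grigsby, K. Lindsey, D. Rolnick. Hidden symmetries of ReLU networks. ICML, 2023.
- P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
- G. Jagatap, C. Hegde. Learning ReLU networks via alternating minimization. arXiv:1806.07863, 2018.
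- R. Karakida, S. Akaho, S. Amari. Universal statistics of Fisher information in deep neural networks: mean field approach. AISTATS, 2019.
- R. Karakida, K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. NeurIPS, 2020.
- J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.
- Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021.
- S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory, 2020.
- J. Pennington, P. Worah. The spectrum of the Fisher information matrix of a single-hidden-layer neural network. NeurIPS, 2018.
- M. Rudelson. Random vectors in the isotropic position. J. Funct. Anal., 1999.
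- J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
- J. Xu. Iterative methods by space decomposition and subspace correction. SIAM Review, 1992.
- J. Zeng, T. Lau, S. Lin, Y. Yao. Global convergence of block coordinate descent in deep learning. ICML, 2019.
- K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.
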